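\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\eps}{\varepsilon}
\newcommand{\HS}{\mathrm{HS}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{The Sample Complexity of\\ Composite Goodness-of-fit Tests with Kernels}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how many observations are needed to test whether data come from some member of a smooth family with many parameters. Consider a kernel of effective dimension $D$ and a uniformly identifiable family with $p$ parameters and $k$ bounded derivatives. In the worst case, detecting a maximum mean discrepancy (MMD) of $\rho$ from an interior best fit takes of order
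\[
\frac{\sqrt D}{\rho^2}+\frac{p}{\rho^{2/k}}
\]
observations, with no logarithmic factors. The first term is the cost of testing a single distribution. The second replaces the cost $p/\rho^2$ of fitting the model, and for analytic families it drops to $p$. The optimal test corrects the residual of a single fit for the curvature of the model. For analytic families, a wild bootstrap gives it asymptotically exact level and oracle local power whenever $p=o(n)$. In contrast, the minimum MMD test can be suboptimal once $p\gg n^{2/3}$, even for a quadratic model and with the parametric bootstrap.
\end{abstract}

\noindent\textbf{Keywords:} bootstrap, composite hypotheses, kernel methods, minimax testing, U-statistics

\section{Introduction}

Conclusions drawn from a parametric model usually presume that some value of its parameter describes the data. Checking this is the \emph{composite goodness-of-fit} problem. Given $n$ observations from $Q$ and a family $\{P_\theta\}_{\theta\in\Theta}$ with $\Theta\subset\R^p$, one tests
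\[
H_0^C:\ Q=P_\theta\text{ for some }\theta\in\Theta
\qquad\text{against}\qquad
H_1^C:\ Q\notin\{P_\theta\}_{\theta\in\Theta}.
\]
Kernel discrepancies suit this task because they do not require a tractable likelihood. \citet{key} proposed to reject when the smallest MMD between the data and the family is large. They proved that the parametric bootstrap calibrates this test and that the wild bootstrap is conservative. \citet{bruck} and \citet{huang} developed the corresponding theory for the kernel Stein discrepancy, the latter with a bootstrap that needs only one fit. These results hold the model and the kernel fixed as $n\to\infty$.

\citet[Figure 1]{key} distinguish two errors in a composite statistic: the \emph{test error}, already present for a simple null, and the \emph{estimation error}. For a fixed model and kernel, both have order $n^{-1/2}$. They separate when the model is large and the kernel is fine enough to resolve it. For a kernel of effective dimension $D$, a simple null can be tested at distance $D^{1/4}/\sqrt n$, whereas the estimation error is $\sqrt{p/n}$. The latter dominates as soon as $p\gg\sqrt D$. As far as we know, the best general guarantees come from fitting or covering the null and then testing \citep{gayraud,acharya}. This approach pays for both errors, and here it needs $(\sqrt D+p)/\rho^2$ observations to detect a distance $\rho$.

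In this paper we ask how much of the estimation error a test must pay for. The answer is its $k$-th power, where $k$ is the smoothness of the model in its parameter. The minimax separation is of order
\begin{equation}\label{eq:law}
\frac{D^{1/4}}{\sqrt n}+\Big(\frac pn\Big)^{k/2}.
\end{equation}
A smooth model can therefore be checked to a much finer precision than it can be fitted. We give a test that attains \eqref{eq:law} in finite samples for every model in the class, and a matching lower bound for all tests. We also show that the minimum MMD statistic does not attain \eqref{eq:law}. Curvature can make that statistic \emph{smaller} under an alternative than under every member of the null, so that accurate calibration does not help.

Section~\ref{sec:background} sets up the problem. Section~\ref{sec:statistic} constructs the test and determines the sample complexity. Section~\ref{sec:bootstrap} treats the wild and parametric bootstraps. Section~\ref{sec:examples} gives examples, including the minimax rate over Sobolev balls. Sections~\ref{sec:limitations} and~\ref{sec:connections} discuss limitations and related methods. All proofs are in the appendix.

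\section{Background}\label{sec:background}

\subsection{Kernel Embeddings}

Let $K$ be a bounded measurable kernel on a space $\mathcal X$, with separable reproducing kernel Hilbert space $\cH$ and feature map $\phi(x)=K(x,\cdot)$. For $X\sim Q$, write $\mu_Q$ and $\Sigma_Q$ for the mean and covariance operator of $\phi(X)$, and put $\mu_\theta=\mu_{P_\theta}$. Then $\MMD(P,Q)=\|\mu_P-\mu_Q\|$ \citep{gretton}. We use $|\cdot|$ for Euclidean norms, and $\|\cdot\|$ for the norm of $\cH$ and for operator norms of linear and multilinear maps.

\subsection{Composite Testing by Minimum Distance}

The distance from $Q$ to the model is
\[
\rho(Q)=\min_{\theta\in\Theta}\MMD(P_\theta,Q).
\]
The statistic of \citet{key} is $\Delta=n\rho(Q_n)^2$, where $Q_n$ is the empirical measure. Their parametric bootstrap compares $\Delta$ with its distribution under the fitted model $P_{\hat\theta_n}$. Their wild bootstrap compares it with the conditional distribution of $n^{-1}\|\sum_iW_i(\phi(X_i)-\phi(\tilde X_i))\|^2$, where the $\tilde X_i$ are drawn from $P_{\hat\theta_n}$ and the $W_i$ are independent random signs.

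\subsection{Separated Alternatives}

We work with the class $\cQ=\{Q:\Sigma_Q\preceq2I\}$, which fixes the scale of the kernel. For $\rho>0$, let $\cA(\rho)$ consist of the $Q\in\cQ$ with $\rho(Q)\ge\rho$ for which some best-fitting parameter $\theta_Q$ is interior to $\Theta$. No margin from the boundary is required. Under the null, $\theta_Q$ is the true parameter and may lie anywhere in $\Theta$. We call $Q$ \emph{admissible} if it belongs to the model or to some $\cA(\rho)$. Its \emph{residual} is $g=\mu_Q-\mu_{\theta_Q}$, so that $\|g\|=\rho(Q)$.

A test \emph{separates at $\rho$} if its type I error over the model and its type II error over $\cA(\rho)$ are both at most $1/4$.

\section{Methodology: The Test Statistic}\label{sec:statistic}

\subsection{A Curvature-corrected Test}

We use a rough fit only to select a small piece of the model. That piece nearly satisfies a polynomial equation in $\cH$, and a polynomial in $\mu_Q$ can be estimated without bias.

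Fix a degree $r\ge1$ and an integer $B\ge2$. Split the data into blocks $0,\dots,B$ of size $m=\lfloor n/(B+1)\rfloor$, and put $\eps=\sqrt{p/m}$.

\paragraph{Stage 1 (Estimate).} Split block $0$ into $2p+1$ groups of equal size, discarding any remainder. Choose a maximal set of parameters whose embeddings are $\eps$-separated. One of these \emph{challenges} another if at least $p+1$ group means of $\phi(X_i)$ are at least as close to the embedding of the first as to that of the second. Let $a$ be a point of the set whose farthest challenger is nearest in MMD. This tournament is only needed for generality: Lemma~\ref{lem:pilot} gives conditions under which $a$ can be the usual minimum MMD estimator.

\paragraph{Stage 2 (Correct).} Let $J=\nabla\mu_a:\R^p\to\cH$, $J^+=(J^*J)^{-1}J^*$ and $\Pi=I-JJ^+$. Thus $\Pi$ projects onto the normal space of the model at $a$. Set
\[
N(u)=\sum_{j=2}^r\frac1{j!}\nabla^j\mu_a[u,\dots,u],
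\]
and let $u(t)$ be the solution near zero of $u+J^+N(u)=t$. Let $F(t)=\sum_{j=2}^rF_j[t,\dots,t]$, with $F_j$ symmetric and $j$-linear, be the Taylor polynomial of $\Pi N(u(t))$ of degree $r$. Our approximate equation for the model is $R(\mu-\mu_a)=0$, where
\[
R(y)=\Pi y-F(J^+y).
\]
With $y_i=\phi(X_i)-\mu_a$, and $\bar y_b$ the mean of the $y_i$ over block $b\ge1$, define
\[
\xi_b=\Pi\bar y_b-\hat F_b,\qquad
\hat F_b=\sum_{j=2}^r\binom mj^{-1}\sum_{i_1<\dots<i_j\text{ in block }b}F_j[J^+y_{i_1},\dots,J^+y_{i_j}].
\]
Given $a$, the $\xi_b$ are independent with mean $R(\mu_Q-\mu_a)$.

\paragraph{Stage 3 (Test).} Reject when either of
\[
S=\frac1{B(B-1)}\sum_{b\ne b'}\ip{\xi_b}{\xi_{b'}},\qquad
S_0=\frac1{B(B-1)}\sum_{b\ne b'}\ip{\bar y_b}{\bar y_{b'}}
\]
is large. The statistic $S_0$ only detects fits that are too poor for the local equation to apply.

\medskip
For $r=1$ we have $F=0$, and for $r=2$ we have $F(t)=\frac12\Pi\nabla^2\mu_a[t,t]$. In general, $F$ is found by $r$ iterations of $u\leftarrow t-J^+N(u)$ from $u=0$, followed by truncation. The statistic involves only kernel evaluations, their expectations under the model, and derivatives of those expectations in $\theta$.

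\subsection{Theoretical Analysis of the Test}

\subsubsection{Assumptions}

\begin{condition}\label{a:kernel}
The observations are i.i.d.\ from some $Q\in\cQ$, and $K(x,x)\le D$ for all $x$.
\end{condition}

Since $\|\Sigma_Q\|\le2$ and $\tr\Sigma_Q\le D$, the number $D$ acts as an effective dimension. One example is the \emph{histogram kernel} $D\,\mathbf 1\{x=x'\}$ on $D$ cells. Its MMD is the $L^2$ distance between densities relative to the uniform distribution. Another is the \emph{Gaussian kernel} $De^{-|x-x'|^2/2l^2}$ on $[0,1]^d$, with $l\le1$ and $D=(2\pi l^2)^{-d/2}$. In both cases, $\cQ$ contains every distribution with density at most $2$.

\begin{condition}\label{a:ident}
The set $\Theta\subset\R^p$ is compact and convex with nonempty interior, and $p\le D$. Every $P_\theta$ lies in $\cQ$, and $\|\mu_\theta-\mu_{\theta'}\|\ge|\theta-\theta'|/L$ on $\Theta$, where $L\ge2$.
\end{condition}

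This is a quantitative form of the identifiability and Hessian conditions of \citet{key}.

\begin{condition}\label{a:smooth}
Let $k>1$, $r=\lceil k\rceil-1$ and $\tau\in(0,1]$. The map $\theta\mapsto\mu_\theta$ has $r$ continuous derivatives on $\Theta$, and
\[
\|\nabla^j\mu_\theta\|\le j!\,L^j\tau^{1-j}\quad(1\le j\le r),\qquad
\|\nabla^r\mu_\theta-\nabla^r\mu_{\theta'}\|\le r!\,L^k\tau^{1-k}|\theta-\theta'|^{k-r}.
\]
\end{condition}

Here $\tau$ is the scale on which the model bends. The abstract and \eqref{eq:law} take $\tau=1$. We write $\gamma=\min(k-1,1)$. We call the model \emph{analytic} if the assumption holds for every $k\ge2$ with the same $L$ and $\tau$. After doubling $L$, this is so whenever the first bound holds for all $j$.

The last assumption is used only for lower bounds. It says that the kernel resolves of order $D$ directions.

\begin{condition}\label{a:rich}
There are $c_0\in(0,1]$, an integer $M\ge\max(c_0D,2p)$, a distribution $\nu$, and functions $\chi_1,\dots,\chi_M:\mathcal X\to\{-1,0,1\}$ with disjoint supports, such that $\int\chi_i\,d\nu=0$, $\int\chi_i^2\,d\nu=1/M$ and
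\[
\Big\|\int\phi\sum_iv_i\chi_i\,d\nu\Big\|\ge\frac{c_0|v|}{\sqrt M}\qquad\text{for all }v\in\R^M.
\]
Every distribution with $\nu$-density at most $2$ lies in $\cQ$.
\end{condition}

For the histogram kernel with $D$ even and $p\le D/4$, pair up the cells. For the Gaussian kernel, split $[0,1]^d$ into $\lceil1/l\rceil^d$ cubes and let $\chi_i=\pm1$ on the two halves of cube $i$. A step function on this grid has a fixed fraction of its Fourier energy at frequencies $O(1/l)$. The assumption therefore holds with $c_0$ depending only on $d$.

\subsubsection{Behaviour under the Null and Alternative}

Our first result is a finite-sample guarantee. Its constants stay bounded as $k\to\infty$.

\begin{theorem}[Level and power]\label{thm:upper}
Let Assumptions~\ref{a:kernel}--\ref{a:smooth} hold, let $\alpha\in(0,1)$, and take $B=2$. There are positive constants $\eta$, depending only on $(L,\gamma)$, and $c,C_1,C_2$, depending only on $(L,\gamma,\alpha)$, with the following property. Suppose $p+k+\sqrt D\le cn\tau^2$, and put
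\[
\rho_n=\frac{D^{1/4}}{\sqrt n}+\tau\Big(\frac{C_1p}{n\tau^2}\Big)^{k/2}.
\]
The test that rejects when $S>C_1\rho_n^2$ or $S_0>\eta^2\tau^2/4$ has level at most $\alpha$ over the whole model, and power at least $1-\alpha$ over $\cA(C_2\rho_n)$.
\end{theorem}

Given $K,p,k,\tau,L$, let $n^*(\rho)$ be the smallest $n$ for which every model satisfying Assumptions~\ref{a:ident} and~\ref{a:smooth} admits a test that separates at $\rho$. The test may depend on the model in any way. Our main result determines $n^*$ up to constants.

\begin{theorem}[Sample complexity]\label{thm:main}
Let Assumptions~\ref{a:kernel} and~\ref{a:rich} hold, with $p\le D$. For all $\tau\in(0,1]$ and $0<\rho\le c$,
\[
n^*(\rho)\asymp\frac{\sqrt D}{\rho^2}+\frac p{\rho^2}\min\Big(1,\frac\rho\tau\Big)^{2-2/k}.
\]
Here $c$ and the implied constants depend only on $(k,L,c_0)$. The upper bound does not need Assumption~\ref{a:rich}.
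\end{theorem}

Above the scale $\tau$, a composite test may have to pay the full cost $p/\rho^2$ of estimation. Below that scale, the cost falls by the factor $(\rho/\tau)^{2-2/k}$. For example, take $\tau=1$ and $p\asymp D\le cn$. Then the whole class can be tested at the rate of a simple null exactly when $p\lesssim n^{(2k-2)/(2k-1)}$.

For analytic models, the extra cost is bounded independently of $\rho$, and the leading term is necessary model by model.

\begin{corollary}[Analytic models]\label{cor:analytic}
Under Assumptions~\ref{a:kernel} and~\ref{a:ident}, an analytic model can be tested against $\cA(\rho)$ with both errors at most $\alpha$ whenever
\[
n\ge C(L,\alpha)\Big(\frac{\sqrt D}{\rho^2}+\frac p{\tau^2}\Big).
\]
Suppose also that Assumption~\ref{a:rich} holds, that some interior member of the model has $\nu$-density in $[1/2,3/2]$, and that $\rho\le c\tau$. Then every test that separates this model at $\rho$ needs $n\ge c\sqrt D/\rho^2$, where $c=c(L,c_0)>0$.
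\end{corollary}

\section{Methodology: Calibration via Bootstraps}\label{sec:bootstrap}

\subsection{The Wild Bootstrap}

The threshold for $S$ in Theorem~\ref{thm:upper} is conservative. It can be replaced by a bootstrap quantile without any refitting. For independent random signs $W_1,\dots,W_B$, let
\[
S_W=\frac1{B(B-1)}\sum_{b\ne b'}W_bW_{b'}\ip{\xi_b}{\xi_{b'}}.
\]
The \emph{wild bootstrap test} rejects when $S$ exceeds the $(1-\alpha)$-quantile of $S_W$ given the data, or when $S_0>\eta^2\tau^2/4$.

We compare it with an oracle that knows the tangent plane of the model at the best fit. Let $\Pi_Q$ project onto the normal space at $\theta_Q$, let $\Sigma^\perp=\Pi_Q\Sigma_Q\Pi_Q$, and let $G\sim\mathcal N(0,\Sigma^\perp)$. The oracle observes $\sqrt n\,g+G$. It rejects when the squared norm of this vector exceeds $q_\alpha$, the $(1-\alpha)$-quantile of $\|G\|^2$.

\begin{theorem}[Exact level and oracle power]\label{thm:wild}
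Let Assumptions~\ref{a:kernel}--\ref{a:smooth} hold with $L$ and $\gamma$ fixed. The kernel, the model, $k$, $\tau$ and the admissible distribution $Q$ may all depend on $n$. Put $\rho_0=D^{1/4}/\sqrt n$. Suppose that $B\to\infty$, $\liminf\|\Sigma^\perp\|_{\HS}^2/D>0$, $\rho(Q)=O(\rho_0)$, and
\begin{equation}\label{eq:regime}
\frac{p+k}{m\tau^2}\to0,\qquad\frac{\rho_0}\tau\to0,\qquad
\tau\Big(\frac{A\eps}\tau\Big)^k=o(\rho_0)\quad\text{for every fixed }A>0.
\end{equation}
Then the wild bootstrap test satisfies
\[
\Prob(\text{reject})-\Prob\big(\|\sqrt n\,g+G\|^2>q_\alpha\big)\to0.
\]
In particular, its rejection probability tends to $\alpha$ under $H_0^C$.
\end{theorem}

Take $\tau=1$ and $\rho_0\to0$. For fixed $k$, condition \eqref{eq:regime} holds with a slowly growing $B$ whenever the second term of \eqref{eq:law} is negligible compared with the first. For analytic models, it holds with $k=\log n$ and a slowly growing $B$ whenever $p=o(n)$. The condition on $\Sigma^\perp$ holds, for instance, for the histogram kernel when $p\le D/4$ and $Q$ has density at least $1/2$.

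\subsection{The Parametric Bootstrap}

The parametric bootstrap repeats the estimation step, so one might expect it to make our correction unnecessary. The following quadratic model shows otherwise. Use the histogram kernel on $\mathcal X=\{1,\dots,p\}\times\{\pm1\}^2$, so that $D=4p$. For $x=(i,z,z')$, set $\psi_0(x)=z'$ and $\psi_j(x)=\sqrt p\,z\,\mathbf 1\{i=j\}$. Let $P_\theta$ have density
\begin{equation}\label{eq:parab}
1+\sum_{j=1}^p\theta_j\psi_j+|\theta|^2\psi_0,\qquad|\theta|_\infty\le\frac1{2\sqrt p}.
\end{equation}
This model satisfies Assumption~\ref{a:ident} and is analytic, with $L=2$ and $\tau=1$.

\begin{theorem}[Suboptimality of minimum MMD]\label{thm:barrier}
In model \eqref{eq:parab}, suppose $p/n^{2/3}\to\infty$ and $(p\log p)/n\to0$. Let $Q$ have density $1+(p/n)\psi_0$, so that $Q\in\cA(p/n)$ for large $n$. The power of the minimum MMD test against $Q$ tends to zero. This holds for the parametric bootstrap, for the wild bootstrap of \citet{key}, and for every deterministic threshold with level $\alpha\in(0,1)$. The curvature-corrected test has both errors tending to zero against all of $\cA(p/n)$, for suitable thresholds.
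\end{theorem}

Under the null, noise in the $p$ tangent directions carries the empirical embedding a distance of about $p/n$ away from the curved model. The alternative is displaced by the same amount in the opposite direction, so its samples appear to fit better than samples from the model.

\section{Examples}\label{sec:examples}

\subsection{Low-rank Tables}

Use the histogram kernel on a table with $D=d_1d_2$ cells. Fix orthonormal functions $w_1=1,w_2,\dots,w_h$ of the column. Consider densities $\sum_{l\le h}u_l(x_1)(w_l(x_2)+v_l(x_2))$, where $\int u_1=1$ and each $v_l$ is orthogonal to $w_1,\dots,w_h$. These are the rank-$h$ tables that underlie latent class models. Let $\theta=(u,v)$ range over a convex body of bounded norm on which the densities lie in $[0,2]$ and the Gram matrix of the $u_l$ is bounded below.

One recovers $u$, and then $v$, from the table by Lipschitz maps, so Assumption~\ref{a:ident} holds. The model is quadratic, hence analytic with $\tau=1$. Corollary~\ref{cor:analytic} gives a sample size of order $\sqrt{d_1d_2}/\rho^2+h(d_1+d_2)$. Fitting to precision $\rho$ would multiply the second term by $\rho^{-2}$.

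\subsection{Exponential Families}

With the same kernel, let $\psi_1,\dots,\psi_p$ be centred and orthonormal, with $\sum_j\psi_j^2\le Cp$. Take densities $f_\theta\propto e^{\theta\cdot\psi}$ on $\{\|\theta\cdot\psi\|_\infty\le1/3\}$. Then $1/2\le f_\theta\le2$ and
\[
|\theta-\theta'|\le\|\log f_\theta-\log f_{\theta'}\|\le2\|f_\theta-f_{\theta'}\|.
\]
The operator $\nabla f_\theta$ remains holomorphic and bounded when $\theta$ moves by a complex vector of length $c/\sqrt p$. By Cauchy's estimates, the model is analytic with $\tau=p^{-1/2}$. A sample size of order $\sqrt D/\rho^2+\min(p/\rho^2,p^2)$ therefore suffices.

\subsection{Sobolev Alternatives}

Kernel tests are often compared through their $L^2$ separation over Sobolev balls, for which the rate under a simple null is $n^{-2s/(4s+d)}$ \citep{ingster,liyuan}. To state the composite version, take $\cH=L^2([0,1]^d)$, let $\mu_Q$ be the density of $Q$, and let $\cQ$ be the densities bounded by $2$. Impose Assumptions~\ref{a:ident} and~\ref{a:smooth} in this norm, with $\tau=1$ and without the restriction $p\le D$. Restrict $\cA(\rho)$ to residuals $g$ in the unit ball of the periodic Sobolev space of order $s>0$. The model densities need not be smooth in $x$.

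\begin{theorem}\label{thm:sobolev}
For $p\le cn$, the infimum of the $\rho$ at which every such model admits a separating test is of order
\[
n^{-2s/(4s+d)}+(p/n)^{k/2}.
\]
Here $c$ and the implied constants depend only on $(s,d,k,L)$.
\end{theorem}

\section{Limitations}\label{sec:limitations}

Our power guarantees concern alternatives whose best fit is interior. Violations of inequality constraints on $\theta$ are a different problem. In the Gaussian sequence model, testing an orthant is nearly as hard as estimation \citep{blanchard}.

Quantitative identifiability is also essential. Take the hard model of Theorem~\ref{thm:main} for $\tau=\rho$, and stretch its parameter space by $1/\rho$. It then satisfies Assumption~\ref{a:smooth} with $\tau=1$, yet still needs of order $p/\rho^2$ observations. Overparametrised networks and overfitted mixtures are thus outside our theory.

The second term of Theorem~\ref{thm:main} is a worst case over models, and a particular model may be easier. For a fixed kernel and model, the results give no gain in rate.

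Finally, our claims are statistical, and we report no experiments. We assume exact access to the model's kernel expectations and their derivatives, and the threshold for $S_0$ uses bounds on $L$ and $\tau$. The tournament in Stage~1 has cost exponential in $p$, and Stage~2 becomes expensive for large $r$. Unlike \citet{key}, we split the sample, although in Theorem~\ref{thm:wild} this costs no asymptotic power.

\section{Connections with Existing Methods}\label{sec:connections}

\subsection{Estimation of Smooth Functionals}

The exponent in $(p/n)^{k/2}$ is known from the estimation of smooth functionals \citep{ibragimov,nemirovski,kz,kl}. We take two ideas from that work: estimating a Taylor polynomial without bias around a preliminary fit, and proving lower bounds with bumps placed on a packing. Our comparison of two random packings is a soft covering argument in the sense of \citet{wyner}.

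Those estimation bounds do not directly give \eqref{eq:law}. For a scalar functional of $\mu_Q$, they give an error of $n^{-1/2}+(D/n)^{k/2}$. Near the null, we need the squared distance to accuracy $\sqrt D/n+(p/n)^k$, and $D$ may exceed $n$. Estimating the residual vector is not enough either, since $\xi_b$ has noise of size $\sqrt{D/n}$. The additional ingredients are Lemma~\ref{lem:geometry}, which describes the model by a polynomial equation, and Lemma~\ref{lem:noise}, which bounds the covariance of the correction in operator norm. Both are uniform in the degree, which gives the analytic case.

\subsection{Composite and Orthogonalised Tests}

The closest testing result that we know is due to \citet{blanchard}. They test whether a Gaussian mean lies in a convex body in $\R^d$ whose boundary is rounded at scale $\tau$. Their separation $n^{-1/2}+\min\{\sqrt{d/n},d/(n\tau)\}$ is sharp up to logarithms, and is the analogue of our case $k=2$ with a single normal direction.

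For $r=1$, our correction is the tangent space projection familiar from $C(\alpha)$ tests, and is related to the influence adjustment of \citet{huang}. For larger $r$, it is a form of higher-order orthogonality \citep{robins,mackey,bonhomme}. Inner products between independent blocks are used by \citet{shekhar}. Stage~1 follows the tournaments of \citet{birge} and \citet{lugosi}, and the lower bound $\sqrt D/\rho^2$ adapts the mixture method of \citet{ingster} and \citet{paninski}.

\section{Conclusion}

For a family with $k$ derivatives, the estimation error enters the minimax separation only through its $k$-th power. One fit followed by a polynomial correction attains this rate. When that power is negligible, a wild bootstrap calibrates the test exactly in the limit. It remains open to characterise the rate for each individual model, and to treat singular families and the kernel Stein discrepancy.

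\appendix
\section{Theoretical Results}

\subsection{Definitions}

We write $y=\mu_Q-\mu_a$ and $\rho_0=D^{1/4}/\sqrt n$. Note that $\|y\|\ge\rho(Q)$ and $\rho_0^2\ge1/n$. Constants $c,C$ may change from line to line. In Lemmas~\ref{lem:pilot}--\ref{lem:noise} they depend only on $(L,\gamma)$. Elsewhere they may also depend on the quantities held fixed in the statement being proved.

\subsection{Preliminary Results}

We use the following standard facts.

\begin{description}
\item[(P1)] Let $Z$ be standard Gaussian in $\R^p$, let $T$ be a real symmetric $j$-linear form, and put $P(z)=T[z,\dots,z]$. Then $j!\|T\|_{\HS}^2\le\Var P(Z)\le\E|\nabla P(Z)|^2$. The left side is the variance of the top Hermite component. The right inequality is the Gaussian Poincar\'e inequality.

\item[(P2)] Let $Z$ be standard Gaussian on a subspace of $\R^M$. Then $\Prob(|Z|_\infty\le1)\ge0.68^M$ \citep{sidak}. Translating a symmetric convex set cannot increase its centred Gaussian measure \citep{anderson}. Hence $\E[e^{v\cdot Z}\mid|Z|_\infty\le1]\le e^{|v|^2/2}$.

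\item[(P3)] A Gaussian polynomial $V$ of degree two with $\Var V\ge1$ satisfies $\sup_x\Prob(|V-x|\le\delta)\le C\sqrt\delta$, in any dimension \citep{carbery}. For a centred Gaussian $G$ in $\cH$, the function $x\mapsto\Prob(\|G\|^2\le x)$ is log-concave, because Gaussian measures are log-concave.

\item[(P4)] Let $W,W'$ be independent sign vectors, independent of the data. If $(T_W,T_{W'})$ converges in law to two independent variables with distribution function $\Psi$, then the conditional distribution function of $T_W$ converges in probability to $\Psi$ at its continuity points \citep[Theorem 15.2.3]{lehmann}.

\item[(P5)] Let $(u_b,v_b)_{b\le B}$ be i.i.d.\ pairs in $\cH$, with means $u,v$ and covariances $U,V$. For fixed signs $w_b$,
\[
\Var\Big(\sum_{b\ne b'}\frac{w_bw_{b'}\ip{u_b}{v_{b'}}}{B(B-1)}\Big)
\le C\Big(\frac{\|u\|^2\|V\|+\|v\|^2\|U\|}B+\frac{\|V\|\tr U}{B^2}\Big).
\]
This follows by centring. The linear terms are sums of independent variables, and the bilinear terms for different unordered pairs are uncorrelated.
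\end{description}

\subsection{Auxiliary Results}

The first three lemmas hold under Assumptions~\ref{a:kernel}--\ref{a:smooth}. All five are proved in Section~\ref{sec:auxproofs}.

\begin{lemma}[The preliminary fit]\label{lem:pilot}
If $m\ge2p+1$, then $\Prob(\|y\|>5\rho(Q)+A\eps)\le C/A^2$ for every $A>0$. If $k\ge2$ and $a$ is instead the minimum MMD estimator on block $0$, the probability is at most $C/A^2+CD/(m\tau^2)$.
\end{lemma}

\begin{lemma}[The local equation]\label{lem:geometry}
There is $\eta=\eta(L,\gamma)>0$ such that, if $Q$ is admissible and $\|y\|\le\min(\eta\tau,5\|g\|+A\eps)$, then
\[
\|\Pi-\Pi_Q\|\le C\Big(\frac{\|y\|}\tau\Big)^\gamma,\qquad
\|R(y)-g\|\le\tau\Big(\frac{CA\eps}\tau\Big)^k+C\Big(\frac{\|y\|}\tau\Big)^\gamma\|g\|.
\]
Moreover, $C\eta^\gamma\le1/2$.
\end{lemma}

\begin{lemma}[Noise in the correction]\label{lem:noise}
Suppose $\|y\|\le\eta\tau$ and $p+k\le cm\tau^2$. Given $a$, the covariance $\Gamma$ of $\hat F_b$ satisfies
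\[
\|\Gamma\|\le C\,\frac{\|y\|^2+\eps^2}{m\tau^2},\qquad\tr\Gamma\le Cp\,\frac{\|y\|^2+\eps^2}{m\tau^2}.
\]
Consequently, $\|\Cov\xi_b\|\le C/m$ and $\tr\Cov\xi_b\le CD/m$.
\end{lemma}

\begin{lemma}[The cost of testing]\label{lem:simple}
Let Assumptions~\ref{a:kernel}--\ref{a:rich} hold with $k\ge2$. Suppose $P_{\theta_0}$ has $\nu$-density in $[1/2,3/2]$ for some interior $\theta_0$. If $\rho\le c\tau$ and $n\le c\sqrt D/\rho^2$, then no test separates at $\rho$.
\end{lemma}

\begin{lemma}[The cost of estimation]\label{lem:code}
Let $\nu$ be a distribution such that $\cQ$ contains all $\nu$-densities bounded by $2$. Let $e_0,\dots,e_p$ have $\nu$-mean zero and absolute value at most $1$, and let $e_1,\dots,e_p$ have disjoint supports. Suppose that, for some $c_0\in(0,1]$, the embeddings $E_i$ of the signed measures $e_i\nu$ satisfy
\[
E_0\perp E_1,\dots,E_p,\qquad\|E_0\|\ge\frac{c_0}2,\qquad\Big\|\sum_{i=1}^px_iE_i\Big\|\ge\frac{c_0|x|}{2\sqrt p}\quad(x\in\R^p).
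\]
If $p$ exceeds an absolute constant, $\rho\le c$ and $n\le cp\rho^{-2}\min(1,\rho/\tau)^{2-2/k}$, then some model satisfying the bounds in Assumptions~\ref{a:ident} and~\ref{a:smooth} admits no test that separates at $\rho$. The alternatives used have residual $hE_0$, with $0<h\le C\rho^{1/k}$.
\end{lemma}

\subsection{Proofs of Main Results}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Choose $A$ so that the first bound in Lemma~\ref{lem:pilot} is at most $\alpha/3$. Given $a$, the statistic $S_0$ has mean $\|y\|^2$, and by (P5) its variance is at most $C(\|y\|^2/n+D/n^2)$. If $\|y\|\le\eta\tau$, Lemma~\ref{lem:noise} gives the same statement for $S$, with $R(y)$ in place of $y$. By Chebyshev's inequality, with probability at least $1-\alpha$ we have
\begin{equation}\label{eq:event}
\|y\|\le5\rho(Q)+A\eps,\qquad\big|S_0-\|y\|^2\big|\le\tfrac12\|y\|^2+C\rho_0^2,
\end{equation}
and also, if $\|y\|\le\eta\tau$,
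\begin{equation}\label{eq:event2}
\big|S-\|R(y)\|^2\big|\le\tfrac12\|R(y)\|^2+C\rho_0^2,\qquad\|R(y)-g\|\le\rho_n+\tfrac12\|g\|.
\end{equation}
The last inequality is Lemma~\ref{lem:geometry}, for $C_1$ large enough. Take also $C_1\ge C+2$. Then take $c$ small enough that $A\eps\le\eta\tau/10$ and $C\rho_0^2\le\eta^2\tau^2/10$.

Under the null, $\|y\|\le\eta\tau/10$ and $g=0$. Hence $S_0<\eta^2\tau^2/4$ and $S\le C_1\rho_n^2$, so the test accepts.

Now let $Q\in\cA(C_2\rho_n)$. If $\|y\|>\eta\tau$, then $S_0>\eta^2\tau^2/4$. Otherwise $\|R(y)\|\ge(C_2/2-1)\rho_n$, which gives $S>C_1\rho_n^2$ for $C_2$ large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bound.} Let $n$ be a sufficiently large multiple of the claimed expression. If $\rho\le\tau$, then $n\rho^2\ge C\sqrt D$ and $n\tau^2\ge Cp(\tau/\rho)^{2/k}$. Thus Theorem~\ref{thm:upper} applies with $\alpha=1/4$, and $C_2\rho_n\le\rho$. If $\rho>\tau$, then $n\rho^2\ge C(\sqrt D+p)$. Since \eqref{eq:event} does not involve $\tau$, and $\|y\|\ge\rho(Q)$, the test $S_0>\rho^2/4$ separates at $\rho$.

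\emph{Lower bound.} We build the functions of Lemma~\ref{lem:code}. Let $e_1,\dots,e_p$ be sums of disjoint groups of $\lfloor M/p\rfloor$ of the $\chi_i$. Assumption~\ref{a:rich} gives $\|\sum x_iE_i\|\ge c_0|x|/\sqrt{2p}$.

The vectors $v$ for which the embedding of $\sum v_i\chi_i\nu$ is orthogonal to $E_1,\dots,E_p$ form a subspace of dimension at least $M-p$. Let $v$ be a vertex of its intersection with $[-1,1]^M$. At least $M-p\ge M/2$ coordinates of $v$ equal $\pm1$. Thus $e_0=\sum v_i\chi_i$ has $\|E_0\|\ge c_0/\sqrt2$, and Lemma~\ref{lem:code} gives the second term when $p$ exceeds an absolute constant.

Next consider the densities $1+\sum x_ie_i$ with $|x|_\infty\le1/2$, parametrised by $\theta=\sum x_iE_i$ in orthonormal coordinates. This model is affine and isometric, so it satisfies Assumption~\ref{a:smooth} for every $k$ and $\tau$. Lemma~\ref{lem:simple}, applied with $k=2$ and $\tau=1$, gives the first term. When $p$ is bounded, the first term dominates the second up to a constant.
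\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:analytic}]
If $\rho>\tau$, use the test $S_0>\rho^2/4$ as above. Otherwise apply Theorem~\ref{thm:upper} with $k=2+\log(\tau/\rho)$, so that $\gamma=1$. Its hypothesis holds because $k\le3\tau^2/\rho^2$. We may assume $C_2\ge1$. For $C(L,\alpha)$ large, both $\rho_0\le\rho/(2C_2)$ and $C_1p/(n\tau^2)\le(2eC_2)^{-2}$. Hence $C_2\rho_n\le\rho$. The lower bound is Lemma~\ref{lem:simple}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:wild}]
Put $n'=Bm$ and $\sigma=\|\Sigma^\perp\|_{\HS}$. Then $n'/n\to1$, $\sigma^2\asymp D$ and $n\|g\|^2=O(\sigma)$.

\emph{Step 1: removing the fit.} Fix $A$, and condition on a value of $a$ with $\|y\|\le5\|g\|+A\eps$. By Lemma~\ref{lem:pilot}, the excluded probability is arbitrarily small for large $A$. Uniformly over these values, $\|y\|/\tau\to0$. Therefore $S_0=o_p(\tau^2)$, and $S_0$ causes rejection with probability tending to zero.

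Let $\zeta_i=\Pi_Q(\phi(X_i)-\mu_Q)$, and let $\xi_b^\circ$ be the mean of $g+\zeta_i$ over block $b$. The difference
\[
d_b=\xi_b-\xi_b^\circ=(R(y)-g)+(\Pi-\Pi_Q)(\bar y_b-y)-(\hat F_b-F(J^+y))
\]
has mean of norm $o(\rho_0)$ and covariance of norm $o(1/m)$, by Lemmas~\ref{lem:geometry} and~\ref{lem:noise}. Both $\xi_b$ and $\xi_b^\circ$ have mean of norm $O(\rho_0)$, and covariance of norm $O(1/m)$ and trace $O(D/m)$. Apply (P5) to the two terms on the right of
\[
\ip{\xi_b}{\xi_{b'}}-\ip{\xi_b^\circ}{\xi_{b'}^\circ}=\ip{\xi_b}{d_{b'}}+\ip{d_b}{\xi_{b'}^\circ}.
\]
Their signed averages have mean $o(\rho_0^2)$ and variance $o(\rho_0^4)$. Hence, uniformly over sign vectors $w$,
\[
\frac{n'(B-1)}{\sigma B}S_w=T_w+o_p(1),\qquad
T_w=\frac1{n'\sigma}\sum w_iw_j\ip{g+\zeta_i}{g+\zeta_j}.
\]
The sum is over $i,j$ in different blocks among $1,\dots,B$, and $w_i$ is the sign of the block containing $i$.

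\emph{Step 2: Gaussian replacement.} Replace the $\zeta_i$ one at a time by independent $\mathcal N(0,\Sigma^\perp)$ vectors. As a function of $\zeta_i$, the statistic $T_w$ is affine with linear part $\pm2\ip{\zeta_i}{\Lambda}/(\sqrt{n'}\sigma)$. Here $\Lambda=(n')^{-1/2}\sum_jw_j(g+\zeta_j)$, summed over the other blocks, is independent of $\zeta_i$.

An original vector has $\|\zeta_i\|^2\le4D$. For any mixture of original and Gaussian vectors, this gives
\[
\E\ip{\zeta_i}{\zeta_j}^2=\sigma^2,\qquad
\E\ip{\zeta_i}{\Sigma^\perp\zeta_i}^2\le C\sigma^4,\qquad
\E\ip{\zeta_i}{\zeta_j}^4\le CD\sigma^4.
\]
Since $\|\E\Lambda\|^2=O(\sigma)$, we also have $\E\ip{\zeta_i}{\E\Lambda}^4\le CD\sigma^2\le C\sigma^4$. Expanding the moments of the independent sum gives
\[
\E\ip{\zeta_i}\Lambda^2\le C\sigma^2,\qquad\E\ip{\zeta_i}\Lambda^4\le C\sigma^4(1+D/n').
\]
By the Cauchy--Schwarz inequality, $\E|\ip{\zeta_i}\Lambda|^3\le C\sigma^3(1+D/n')^{1/2}$.

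Consider a function of $(T_w,T_{w'})$ with three bounded derivatives. In each replacement, the first- and second-order Taylor terms have equal expectations. The total change in its expectation is therefore at most $C(1/n'+D/n'^2)^{1/2}\to0$, uniformly in $w,w'$.

\emph{Step 3: the Gaussian problem.} Now $\xi_b^\circ=g+G_b/\sqrt m$, where the $G_b$ are independent copies of $G$. Let $\bar w=B^{-1}\sum w_b$ and $G_w=B^{-1/2}\sum w_bG_b$. Then
\[
\sigma T_w=\|\sqrt{n'}\,\bar wg+G_w\|^2-\frac1B\sum_b\|\sqrt m\,g+G_b\|^2.
\]
The last average is $\tr\Sigma^\perp+o_p(\sigma)$, because $B\to\infty$. For $w=(1,\dots,1)$, it follows that $T_w$ is within $o_p(1)$ of a copy of
\[
V_1=(\|\sqrt n\,g+G\|^2-\tr\Sigma^\perp)/\sigma.
\]
For independent random $W,W'$, the averages $\bar W$, $\bar W'$ and $\omega=W\cdot W'/B$ tend to zero in probability. Given the signs, we can write $G_{W'}=\omega G_W+\sqrt{1-\omega^2}\,G'$, with $G'$ an independent copy of $G$. Then $\|G_{W'}\|^2-\|G'\|^2=o_p(\sigma)$. Thus $(T_W,T_{W'})$ is within $o_p(1)$ of two independent copies of $V_0=(\|G\|^2-\tr\Sigma^\perp)/\sigma$.

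The variables $V_0,V_1$ have bounded second moments and variance at least $2$. Every subsequence therefore has a further subsequence along which their distribution functions converge, say to $\Psi_0$ and $\Psi_1$. By (P3), both limits are continuous, and $\Psi_0$ is log-concave. In particular, $\Psi_0$ is strictly increasing where $0<\Psi_0<1$. By (P4), the rescaled bootstrap quantile converges in probability to $\Psi_0^{-1}(1-\alpha)$, which is also the limit of $(q_\alpha-\tr\Sigma^\perp)/\sigma$. Both probabilities in the theorem tend to $1-\Psi_1(\Psi_0^{-1}(1-\alpha))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:barrier}]
Put $\delta=p/n$, so that $\sqrt p/n=o(\delta^2)$. The functions $1,\psi_0,\dots,\psi_p$ are orthonormal in $\cH$. Thus $\MMD^2(P_\theta,Q)=|\theta|^2+(|\theta|^2-\delta)^2$. For $\delta\le1/2$, this is minimised at $\theta=0$, and $\rho(Q)=\delta$.

Let $t_j$ be the sample mean of $\psi_j$, and let $t=(t_1,\dots,t_p)$. Then
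\[
\MMD^2(P_\theta,Q_n)=|\theta-t|^2+(|\theta|^2-t_0)^2+V,
\]
where $V$ is the squared norm of the part of $\mu_{Q_n}$ orthogonal to $1,\psi_0,\dots,\psi_p$. The corresponding part of $\phi(x)$ has squared norm $3p-2$ for every $x$. It has mean zero under $Q$ and under every $P_\theta$. Also $\sum_{j\ge1}\psi_j(x)^2=p$. Separating diagonal terms and using (P5), we get, uniformly over these distributions,
\[
V=\frac{3p-2}n+o_p(\delta^2),\qquad
|t|^2-t_0=\begin{cases}O_p(n^{-1/2})&\text{under }Q,\\ \delta+O_p(n^{-1/2})&\text{under }P_\theta.\end{cases}
\]

Under $Q$, Bernstein's inequality gives $\Prob(t\notin\Theta)\le2pe^{-cn/p}\to0$. Taking $\theta=t$ shows that $\Delta=3p-2+o_p(n\delta^2)$.

Under $P_\theta$, we have $|t|\le1$ with probability tending to one. The function $|t|^2-t_0$ vanishes on the model and is $3$-Lipschitz on $\{|t|\le1\}$. Hence $\Delta\ge3p-2+n\delta^2/10$ with probability tending to one, uniformly in $\theta$. For large $n$, the $(1-\alpha)$-quantile of $\Delta$ under every $P_\theta$ is therefore at least $3p-2+n\delta^2/10$. This proves the claim for deterministic thresholds and for the parametric bootstrap.

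In the wild bootstrap statistic, the diagonal terms sum to $2Dn^{-1}\sum_i\mathbf 1\{X_i\ne\tilde X_i\}=8p(1+o_p(1))$. The other terms sum to $O_p(\sqrt p)$, because any two of the sampled points coincide with probability at most $2/D$. The threshold is thus $8p(1+o_p(1))$, whereas $\Delta=3p(1+o_p(1))$.

Finally, $n/(\sqrt D/\delta^2+p)\to\infty$. Corollary~\ref{cor:analytic} therefore applies eventually for every fixed $\alpha$, and hence for some sequence $\alpha_n\to0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sobolev}]
\emph{Upper bound.} Put $D=n^{2d/(4s+d)}$. Let $\pi$ project onto trigonometric polynomials with frequencies at most $D^{1/d}$ in each coordinate. It has rank at most $CD$, and $\|g-\pi g\|\le D^{-s/d}=\rho_0$.

Interpret $\ip{\phi(X)}f$ as $f(X)$, which has mean $\ip{\mu_Q}f$ and variance at most $2\|f\|^2$. The tournament, $J^+y_i$, $\pi\bar y_b$ and $\pi\xi_b$ involve only finitely many such functionals, so they are well defined. Lemma~\ref{lem:geometry} is deterministic. The tournament bound in Lemma~\ref{lem:pilot} and the operator norm bounds in Lemma~\ref{lem:noise} use only this variance bound. They therefore remain valid, and $\Cov(\pi\xi_b)$ has norm at most $C/m$ and trace at most $CD/m$.

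Compute $S$ and $S_0$ from $\pi\xi_b$ and $\pi\bar y_b$. The bounds on these statistics in \eqref{eq:event} and \eqref{eq:event2} hold with $\pi y$ and $\pi R(y)$. Moreover,
\[
\|g\|-\rho_0-\|R(y)-g\|\le\|\pi R(y)\|\le\|R(y)\|.
\]
As in Theorem~\ref{thm:upper}, the statistic $S$ therefore decides correctly when $\|y\|\le\eta$. It remains to detect alternatives with $\|y\|>\eta$, while accepting under the null, where $\|y\|\le\eta/10$.

The model is bounded in $L^2$, so it has an $(\eta/20)$-net of size at most $C^p$. For each net point $\theta$, let $u_\theta$ be the unit vector along $(I-\pi)(\mu_\theta-\mu_a)$, when this vector is nonzero. Estimate each $\ip y{u_\theta}$ by a median of $C'p$ group means from block $1$. By the Chebyshev and Hoeffding inequalities, all these estimates are within $\eta/20$ with probability at least $0.99$, for $C'$ large and $c$ small. We reject also if one of them exceeds $\eta/5$, or if $S_0>\eta^2/16$. On the events above, neither occurs when $\|y\|\le\eta/10$.

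Suppose $\|y\|>\eta$. If $\|\pi y\|\ge\eta/2$, then $S_0>\eta^2/16$. Otherwise $\|(I-\pi)y\|\ge\eta/2$. For the net point $\theta$ nearest to $\theta_Q$, the vector $(I-\pi)y$ is within $\rho_0+\eta/20\le\eta/10$ of $(I-\pi)(\mu_\theta-\mu_a)$. Hence $\ip y{u_\theta}\ge3\eta/10$, and the test rejects.

\emph{Lower bound.} On one half of the cube, take $e_1,\dots,e_p$ with mean zero and values $\pm1$ on disjoint sets of measure $1/(2p)$. Inside the other half, fix a smooth nonzero $e_0$ with compact support, mean zero and $|e_0|\le1$. The proof of Lemma~\ref{lem:code} applies with $E_i=e_i$. Its residuals $he_0$ lie in the Sobolev ball for small $\rho$, so we obtain $(p/n)^{k/2}$. For bounded $p$, this term is dominated by the other one.

For the other term, use the affine model $1+\sum x_ie_i$. Place the smooth bumps with random signs of \citet{ingster} in the second half of the cube. These alternatives have best fit $x=0$, so the classical lower bound $n^{-2s/(4s+d)}$ for testing uniformity applies.
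\end{proof}

\subsection{Proofs of Auxiliary Results}\label{sec:auxproofs}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Let $a^\circ$ be the net point nearest to $Q$, at distance $d_0\le\rho(Q)+\eps$. Consider a net point at distance $d\ge4d_0$ from $a^\circ$. A group mean can be at least as close to it as to $a^\circ$ only if it deviates from $\mu_Q$ by at least $d/4$ in one fixed direction. Each group has at least $m/(6p)$ observations, so this has probability at most $192\eps^2/d^2$. The point thus challenges $a^\circ$ with probability at most $(768\eps^2/d^2)^{p+1}$.

The parametrisation is $L$-bi-Lipschitz. By a volume argument, at most $(5L^22^j)^p$ net points have $d\le2^{j+1}\eps$, for $j\ge0$. If $2^j\ge3840L^2$, the shell $2^j\eps\le d<2^{j+1}\eps$ therefore contributes probability at most $768\cdot4^{-j}$. Summing over shells, all challengers of $a^\circ$ lie within $\max(4d_0,A\eps)$ of it, except with probability $C/A^2$.

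One of $a$ and $a^\circ$ challenges the other. By the choice of $a$, in either case $\|\mu_a-\mu_{a^\circ}\|\le\max(4d_0,A\eps)$. Thus $\|y\|\le5\rho(Q)+(A+5)\eps$, which gives the first claim after enlarging $C$.

For the minimum MMD estimator, let $z$ be the centred mean of block $0$, let $\theta_Q$ be a best fit, and put $v=\mu_a-\mu_{\theta_Q}$. Taylor's theorem gives $\|\Pi_Qv\|\le L^4\|v\|^2/\tau$. By optimality,
\[
\|v\|^2\le2\ip{g+z}v\le2\big(\|g\|+\|(I-\Pi_Q)z\|\big)\|v\|+2L^4\|z\|\|v\|^2/\tau.
\]
If $\|z\|\le\tau/(4L^4)$, it follows that $\|y\|\le5\|g\|+4\|(I-\Pi_Q)z\|$. Now use $\E\|z\|^2\le D/m$ and $\E\|(I-\Pi_Q)z\|^2\le2\eps^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geometry}]
Dividing parameters, embeddings and $\eps$ by $\tau$, we may assume $\tau=1$. Assumption~\ref{a:ident} gives $\|J^+\|\le L$ at interior points, and by continuity everywhere.

\emph{Bounds on $F$.} Complexify $\R^p$ and $\cH$. The $j$-linear coefficient of $N$ then has norm at most $(2L)^j$. Put $s_0=1/(96L^3)$. For $|u|\le2s_0$,
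\[
\|\nabla N(u)\|\le\sum_{j\ge2}j(2L)^j|u|^{j-1}\le24L^2|u|\le\frac1{2L}.
\]
For $|t|<s_0$, the map $u\mapsto t-J^+N(u)$ is therefore a $\frac12$-contraction of the ball $|u|\le2s_0$. Its unique fixed point $u(t)$ is a uniform limit of polynomials, so it is holomorphic. The function $\Phi(t)=\Pi N(u(t))$ is bounded by $s_0$ and has no constant or linear term. By Cauchy's estimate on complex lines, its homogeneous part of degree $j$ has norm at most $s_0(|t|/s_0)^j$. Hence, for complex $|t|\le s_0/2$,
\begin{equation}\label{eq:F}
\|F(t)\|\le2|t|^2/s_0,\qquad\|\Phi(t)-F(t)\|\le2s_0(|t|/s_0)^{r+1}.
\end{equation}
A further Cauchy estimate, with radius $|t|$, gives
\begin{equation}\label{eq:dF}
\|\nabla F(t)\|\le8|t|/s_0\qquad\text{for }|t|\le s_0/4.
\end{equation}
In particular, $R$ is $(1+2L)$-Lipschitz on the ball of radius $s_0/(4L)$.

\emph{The equation on the model.} Put $y_*=\mu_{\theta_Q}-\mu_a=y-g$ and $u=\theta_Q-a$. Since $\|g\|\le\|y\|$, we have $\|y_*\|\le2\|y\|$ and $|u|\le2L\|y\|$. Let $y_0=Ju+N(u)$. Taylor's theorem on the convex set $\Theta$ gives $\|y_*-y_0\|\le(L|u|)^k$.

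For $\eta$ small, $|u|\le2s_0$, and $y$, $y_*$ and $y_0$ lie in the ball of radius $s_0/(4L)$. The point $t_0=J^+y_0=u+J^+N(u)$ satisfies $|t_0|\le3|u|/2$ and $u(t_0)=u$. Therefore $R(y_0)=\Phi(t_0)-F(t_0)$. By \eqref{eq:F}, the inequality $r+1\ge k$, and the Lipschitz bound,
\[
\|R(y_*)\|\le(C\|y\|)^k.
\]

\emph{The equation off the model.} Let $J_Q=\nabla\mu_{\theta_Q}$. Assumption~\ref{a:smooth} gives $\|J-J_Q\|\le2L^2|u|^\gamma$. We have $\Pi_Q(I-\Pi)=\Pi_Q(J-J_Q)J^+$, and likewise with the two points exchanged. Thus $\|\Pi-\Pi_Q\|\le2L\|J-J_Q\|\le C\|y\|^\gamma$.

Either $g=0$ or $\theta_Q$ is an interior minimiser, so $\Pi_Qg=g$. Hence
\[
R(y)-g=R(y_*)+(\Pi-\Pi_Q)g-\big(F(J^+y)-F(J^+y_*)\big).
\]
By \eqref{eq:dF}, the last difference has norm at most $C\|y\|\|g\|$. Finally, $(C\|y\|)^k\le(2CA\eps)^k+(10C\|g\|)^k$. If $10C\eta\le1$, the last term is at most $(10C\|g\|)^{1+\gamma}\le C'\|y\|^\gamma\|g\|$. None of these constants depends on $\eta$, so we can decrease $\eta$ to obtain the final assertion.
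\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:noise}]
Let $\tilde F(t)=F(\tau t)/\tau$, which satisfies \eqref{eq:F} and \eqref{eq:dF}. Put $t=J^+y/\tau$, so that $|t|\le s_0/4$. The centred vectors $z_i=J^+(y_i-y)/\tau$ have covariance at most $\lambda I$, where $\lambda=2L^2/\tau^2$. Expanding each multilinear form gives the Hoeffding decomposition
\[
\frac{\hat F_b-F(J^+y)}\tau=\sum_{j=1}^rU_j,\qquad
U_j=\binom mj^{-1}\sum_{i_1<\dots<i_j}T_j[z_{i_1},\dots,z_{i_j}],
\]
where $T_j=\nabla^j\tilde F(t)/j!$. Terms with different index sets are uncorrelated.

Let $P_j(v)=T_j[v,\dots,v]$, and let $Z$ be standard Gaussian in $\R^p$. Since $r\le m/2$, we have $\binom mj^{-1}\le j!(2/m)^j$. For $w\in\cH$, (P1) then gives
\[
\E\ip w{U_j}^2\le\Big(\frac{2\lambda}m\Big)^jj!\,\|\ip w{T_j}\|_{\HS}^2
\le\Big(\frac{2\lambda}m\Big)^j\E|\nabla P_j(Z)^*w|^2.
\]
The operator $\nabla P_j(Z)$ has rank at most $p$. Taking a supremum over unit $w$, or a sum over an orthonormal basis, we find
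\[
\max\Big(\|\Gamma\|,\frac{\tr\Gamma}p\Big)\le\tau^2\sum_{j=1}^r\Big(\frac{2\lambda}m\Big)^j\E\|\nabla P_j(Z)\|^2.
\]

By \eqref{eq:dF}, the term $j=1$ is at most $C\|y\|^2/(m\tau^2)$. For $j\ge2$, note that $\|\tilde F\|\le1$ on the complex ball of radius $s_0/4$ around $t$. Cauchy's estimates give $\|P_j(v)\|\le(4|v|/s_0)^j$, and then $\|\nabla P_j(v)\|\le(8/s_0)^j|v|^{j-1}$. Since $\E|Z|^{2(j-1)}\le(p+2j)^{j-1}$, the remaining terms total at most
\[
\frac Cm\sum_{j=2}^r\Big(\frac{C(p+2j)}{m\tau^2}\Big)^{j-1}
\le\frac Cm\sum_{j\ge2}\frac{C(p+2j)}{m\tau^2}\,2^{2-j}
\le\frac{C'\eps^2}{m\tau^2}.
\]
Here $c$ is chosen so that $C(p+2r)/(m\tau^2)\le1/2$. The last claim follows from $\Cov\xi_b\preceq2\Pi\Sigma_Q\Pi/m+2\Gamma$ and $p\le D$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:simple}]
Write $E(v)$ for the embedding of $\sum v_i\chi_i\nu$. Since $\nu\in\cQ$, we have $\|E(v)\|\le\sqrt{2/M}\,|v|$. The vectors $v$ with $E(v)$ orthogonal to the range of $\nabla\mu_{\theta_0}$ form a subspace of dimension $w\ge M/2$. Let $Z$ be standard Gaussian on this subspace, conditioned on $|Z|_\infty\le1$. By (P2) and the chi-squared bound $\Prob(\chi_w^2\le xw)\le(ex)^{w/2}$,
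\[
\Prob\big(|Z|\le\sqrt M/100\big)\le(2e\cdot10^{-4})^{w/2}\,0.68^{-2w}<0.1.
\]

Put $\delta=100\rho/c_0$. For $c$ small, $\delta\le\tau/(3L^4)$. Let $Q_Z=P_{\theta_0}+\delta\sum Z_i\chi_i\nu$, which lies in $\cQ$. By orthogonality and Taylor's theorem,
\[
\|\mu_{Q_Z}-\mu_\theta\|^2-\|\delta E(Z)\|^2\ge|\theta-\theta_0|^2\big(L^{-2}-2\sqrt2\,\delta L^2/\tau\big)\ge0.
\]
Thus $\theta_0$ is a best fit, and $Q_Z\in\cA(\rho)$ with probability at least $0.9$.

Let $f_0$ be the density of $P_{\theta_0}$, and put $\beta_i=\int\chi_i^2/f_0\,d\nu\le2/M$. With $Z'$ an independent copy of $Z$, the likelihood ratio of $\E Q_Z^n$ to $P_{\theta_0}^n$ has second moment
\[
\E\Big(1+\delta^2\sum_i\beta_iZ_iZ_i'\Big)^n\le\E\exp\Big(n\delta^2\sum_i\beta_iZ_iZ_i'\Big)\le\exp(2n^2\delta^4/M),
\]
by (P2) and $|Z|^2\le M$. If $n\le c\sqrt D/\rho^2$, the total variation distance is at most $1/4$. The two errors of any test then sum to at least $1-1/4-0.1>1/2$.
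\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:code}]
Set
\[
\ell=C_3\rho\max(1,\tau/\rho)^{1-1/k},\qquad h=c_1\ell\min(1,\ell/\tau)^{k-1},\qquad\delta=8\ell/c_0,
\]
where $c_1=c_1(k)\le1$ is chosen below and $C_3=2/(c_0c_1)$. Then $h\ge c_1C_3\rho=2\rho/c_0$ and $\ell\le C_3\rho^{1/k}$. For $\rho\le c$, we have $h\le\ell\le\delta\le1/4$. The hypothesis on $n$ gives $n\delta^2\le p/160$ when $c$ is small.

\emph{Two indistinguishable packings.} Let $\kappa=\lceil e^{p/20}\rceil$. Draw $x^1,\dots,x^{2\kappa}$ independently and uniformly from $\{\pm\delta\}^p$. By Hoeffding's inequality, every pair differs in at least $p/4$ coordinates, except with probability $2\kappa^2e^{-p/8}$. This probability tends to zero as $p\to\infty$.

Let $Q_j$ have $\nu$-density $1+\sum_ix_i^je_i+he_0$, and let $\Lambda_j=dQ_j^n/d\nu^n$. The $\Lambda_j$ are i.i.d.\ elements of $L^2(\nu^n)$, with squared norm at most $(1+4\delta^2)^n\le e^{p/40}$. Hence
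\[
\E\Big\|\frac1\kappa\sum_{j\le\kappa}\Lambda_j-\frac1\kappa\sum_{j>\kappa}\Lambda_j\Big\|_{L^2(\nu^n)}^2\le\frac{2e^{p/40}}\kappa\le2e^{-p/40}.
\]
For $p$ large, we can therefore fix points that are separated as above and for which the mixtures $\kappa^{-1}\sum_{j\le\kappa}Q_j^n$ and $\kappa^{-1}\sum_{j>\kappa}Q_j^n$ are within $1/4$ in total variation.

\emph{A model through the first packing.} Identify the span of $E_1,\dots,E_p$ isometrically with $\R^p$, and let $\Theta=\{\sum x_iE_i:|x|_\infty\le1/2\}$. The points $\theta_j=\sum x_i^jE_i$ are interior, and are at least $c_0\delta/2=4\ell$ apart. Fix a smooth $\omega:[0,\infty)\to[0,1]$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Define
\[
\beta(\theta)=h\sum_{j\le\kappa}\omega\big(|\theta-\theta_j|^2/\ell^2\big),\qquad
\frac{dP_\theta}{d\nu}=1+\sum_ix_ie_i+\beta(\theta)e_0\quad\text{for }\theta=\sum_ix_iE_i.
\]
These densities lie in $[0,2]$, and $\mu_\theta=\mu_\nu+\theta+\beta(\theta)E_0$. Orthogonality gives $\|\mu_\theta-\mu_{\theta'}\|\ge|\theta-\theta'|$.

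The bumps have disjoint supports, so $\|\nabla^j\beta\|\le C_jh\ell^{-j}$ with constants independent of $p$. Combining the cases $j=r$ and $j=r+1$ gives
\[
\|\nabla^r\beta(\theta)-\nabla^r\beta(\theta')\|\le Ch\ell^{-k}|\theta-\theta'|^{k-r}.
\]
For every real $j\in[1,k]$, we have $h\ell^{-j}\le c_1\tau^{1-j}$. Since $\|E_0\|\le\sqrt2$ and $L\ge2$, Assumption~\ref{a:smooth} holds for $c_1$ small.

For $j\le\kappa$, we have $Q_j=P_{\theta_j}$. For $j>\kappa$,
\[
\MMD^2(P_\theta,Q_j)=|\theta-\theta_j|^2+(h-\beta(\theta))^2\|E_0\|^2.
\]
The function $\beta$ vanishes within $3\ell$ of $\theta_j$, and $9\ell^2>h^2\|E_0\|^2$. The minimum is therefore attained at $\theta_j$, with residual $hE_0$ of norm at least $\rho$. Thus the first mixture is supported on the null and the second on $\cA(\rho)$. The two errors of any test sum to at least $3/4$.
\end{proof}

\end{document}
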